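# Exact Error Rates of Smoothing Consensus-Based Optimization: When and How Much Smoothing Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Bian introduced smoothing into consensus-based optimization (CBO) in order to analyze its finite particle system on nonsmooth objectives. Their estimate controls only the essential infimum of the final objective value. It leaves open how accurate a typical run is, and whether smoothing benefits the algorithm at all. We answer both questions for their discrete scheme at low temperature, with matching upper and lower bounds as the number $N$ of particles grows. Consider an $\ell_p$-regularized problem, $0<p\le1$, whose minimizer has $k$ zero coordinates out of $d$. If $0<k<d$, the final error is $N^{-\gamma+o(1)}$ with an explicit exponent. Without smoothing, $\gamma=p/(k(2-p))$. A suitable smoothing schedule brings $\gamma$ arbitrarily close to $2/k$, whatever the value of $p$, while a schedule slower than a critical rate generically gives $\gamma=0$. If $k=0$ or $k=d$, the logarithm of the error is of order $-(\log N)^2$, and its limit law is given by the exit time of a Brownian motion from a simplex. The proofs use neither a mean-field limit nor well-prepared initial data.

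## 1 Introduction

Consensus-based optimization [15] is a derivative-free particle method for the problem
$$\min_{x\in\mathbb R^d}f(x).\tag{1}$$
We suppose that $d\ge2$ and that $f$ is continuous with a unique global minimizer $x^*$. Our guiding example is the sparse optimization model
$$f(x)=g(x)+\sum_{l=1}^d|x_l|^p,\qquad 0<p\le1,\tag{2}$$
where $g$ is smooth and may be nonconvex. For $p<1$ this function is not locally Lipschitz continuous.

Most of the theory of CBO passes through the mean-field limit [3, 4, 7]. This route gives finite particle bounds on finite time intervals [1, 7], also for a proximal variant [19]. It gives bounds uniform in time when the noise is small in terms of the inverse temperature $\beta$ [9]. The constants depend on $\beta$, which has to grow with the required accuracy, so these bounds do not identify the error that $N$ particles can attain.

Ha, Jin and Kim [10, 11] studied the finite system directly when all particles share the same noise. Wei and Bian [17, 18] extended this analysis to nonsmooth objectives. They replaced $f$ by a smoothing function $\tilde f(\cdot,\mu)$ with $\mu\downarrow0$ and called the result the SCBO algorithm. These works, like the recent [12], bound $\operatorname{ess\,inf}f(x_\infty)$, where $x_\infty$ is the consensus state. Such a bound concerns the most favorable outcome and gives no probability for it. For $\beta=\infty$ and independent noises, Byeon, Ha and Won [2] obtained a probability bound by comparison with the best initial particle.

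The role of smoothing is also unclear. It is known to accelerate gradient methods [5, 14], but CBO uses no gradients. In [17] it serves to make Itô's formula applicable, and the experiments there show similar performance with and without it.

In this paper we determine the error of the discrete SCBO algorithm on the logarithmic scale. Let $k$ be the number of zero coordinates of a nondegenerate minimizer of (2). Let $\nu$ be the decay rate of $\mu^{2-p}$ divided by the contraction rate of the swarm, with $\nu=\infty$ meaning no smoothing. For $0<k<d$ and $\beta=\infty$ we prove that, in probability,
$$\|x_\infty-x^*\|=N^{-\gamma+o(1)},\qquad
\gamma=\begin{cases}0,&0<\nu<1,\\[2pt] \dfrac{2}{k\nu},&1<\nu\le\dfrac{2(2-p)}p,\\[6pt] \dfrac{p}{k(2-p)},&\dfrac{2(2-p)}p\le\nu\le\infty.\end{cases}\tag{3}$$
The first line requires that $\nabla g(x^*)$ does not vanish on the zero coordinates. For $p=1/2$, for example, accuracy $\epsilon$ needs about $\epsilon^{-3k}$ particles without smoothing, and little more than $\epsilon^{-k/2}$ with it. For $k\in\{0,d\}$ and $\nu>1$ we prove instead that
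$$\frac{-\log\|x_\infty-x^*\|}{(\log N)^2}\ \Longrightarrow\ \frac a{s^2}\,\Theta_d.\tag{4}$$
Here $a$ and $s$ depend only on the parameters of the algorithm, and $\Theta_d$ is a Brownian exit time. The upper error bounds hold for explicit finite values of $\beta$. The lower bounds are proved for $\beta=\infty$ and pass to sufficiently large $\beta$. Table 1 compares these results with earlier ones.

**Table 1.** Finite particle guarantees for CBO methods.

| Work | Noise | Objective | Guarantee |
|---|---|---|---|
| [10, 11, 12] | common | smooth | essential infimum |
| [17, 18] | common | admits a smoothing function | essential infimum |
| [2] | independent | continuous | best initial particle |
| [1, 7, 9] | independent | (locally) Lipschitz | upper bounds with $\beta$-dependent constants |
| this paper | common | two-sided growth, possibly non-Lipschitz | matching upper and lower bounds in probability |

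The mechanism is as follows. The contracting swarm follows the minimizer as long as its best particle carries information about every coordinate. Eventually some coordinate has too little influence on the objective, and the swarm then freezes at a wrong value of that coordinate. Smoothing postpones this moment by making the sublevel sets rounder.

Raß, Schmitt and Wanka [16] described a similar loss of coordinates for particle swarm optimization, including a Brownian approximation, under modeling assumptions supported by experiments. Our main task is to prove that the loss occurs and to locate its time. The affine description of the swarm comes from [10, 11]. Lemma 4.2 uses a finite-sample form of the quantitative Laplace principle of [7]. Lemma 4.3 is in the spirit of the random sampling arguments of [6, 8].

Section 2 collects preliminaries and describes the class of objectives. Section 3 presents the algorithm and its consensus state. Section 4 proves (3) and (4), and Section 5 concludes.

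**Notation.** We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $x_J=(x_l)_{l\in J}$. A box is a product of intervals. Put $L=\log N$ and $T=\lfloor L^3\rfloor$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $N\to\infty$. Positive constants $c,C$ do not depend on $N$, and $N$ is always taken large enough.

## 2 Preliminaries

We use the following classical facts.

**Proposition 2.1** ([13]).

(i) Let $(S_n)$ be a random walk in $\mathbb R^d$ whose steps have mean $0$ and covariance $I$. Then $m^{-1/2}S_{\lfloor mt\rfloor}$ converges in law to a standard Brownian motion as $m\to\infty$. Along any sequence, the processes can be coupled so that the convergence is locally uniform a.s.

(ii) A nondegenerate planar Brownian motion a.s. never visits a given point other than its starting point. A linear Brownian motion a.s. takes negative values immediately after first reaching $0$.

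**Lemma 2.1.** Let $A$ be a nondegenerate Gaussian variable with $\mathbb E\log|A|<0$.

(i) $c\vartheta\le\mathbb P\{|A|\le\vartheta\}\le C\vartheta$ for $0<\vartheta\le1$.

(ii) $\mathbb P\{|A-t|\le\kappa|A|\}\le C\kappa$ for $t\in\mathbb R$ and $0<\kappa\le1/2$. The same holds conditionally on $|A|\le\vartheta$, uniformly in $\vartheta\in(0,1]$.

(iii) $\mathbb E|A|^\theta\le1$ for some $\theta>0$.

*Proof.* The density of $A$ is positive, continuous and bounded, which gives (i). The event in (ii) is null if $t=0$, and otherwise confines $\log|A|$ to an interval of length at most $3\kappa$. The density of $\log|A|$ is bounded, and by (i) so are its conditional densities. For (iii), differentiate at $\theta=0$. ∎

Next we describe the objectives. Fix $k\in\{0,\dots,d\}$ and $p\in(0,1]$. Write $z=(z',z'')\in\mathbb R^k\times\mathbb R^{d-k}$. For $0\le\mu\le1$ define
$$\varphi_\mu(t)=\min\{t^p,\mu^{p-2}t^2\},\qquad \Phi_\mu(z)=\max\{\varphi_\mu(\|z'\|),\|z''\|^2\},$$
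where $\varphi_0(t)=t^p$. The set $\{\Phi_\mu\le r^2\}$ is the box
$$B_\mu(r)=\{z:\|z'\|\le\omega_\mu(r),\ \|z''\|\le r\},\qquad \omega_\mu(r)=\max\{r^{2/p},r\mu^{1-p/2}\}.$$
These boxes satisfy
$$\Lambda B_\mu(r)\subset B_\mu(\Lambda r)\subset\Lambda^{2/p}B_\mu(r),\qquad\Lambda\ge1.\tag{5}$$

**Assumption 1.** The functions $\tilde f(\cdot,\mu)$, $0\le\mu\le\bar\mu$, are continuous, where $\bar\mu\in(0,1]$, and $\tilde f(\cdot,0)=f$. There are $K\ge1$ and points $x_\mu$ with $\|x_\mu-x^*\|\le K\mu^{2-p}$ such that
$$\tilde f(x_\mu+z,\mu)-\tilde f(x_\mu,\mu)\ \begin{cases}\ge K^{-1}\min\{\Phi_\mu(z),1\}&\text{for all }z,\\ \le K\Phi_\mu(z)&\text{if }\Phi_\mu(z)\le1.\end{cases}$$

No convexity is assumed, and local minimizers may accumulate at $x^*$.

**Example 2.1.** Let $f$ be given by (2), with $g\in C^2$ bounded from below. Suppose that $f$ has a unique minimizer $x^*$, whose zero coordinates are $1,\dots,k$. Suppose that the Hessian of $f$ in the remaining coordinates is positive definite at $x^*$. If $p=1$, suppose also that $|\partial_lg(x^*)|<1$ for $l\le k$. Take the smoothing function from [17],
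$$\tilde f(x,\mu)=g(x)+\sum_l\psi_\mu(x_l),\qquad\psi_\mu(t)=(t^2+4\mu^2)^{p/2}.$$
Then Assumption 1 holds for small $\bar\mu$.

*Proof.* The function $f$ is coercive and $0\le\tilde f-f\le d(2\mu)^p$. Hence global minimizers $x_\mu$ of $\tilde f(\cdot,\mu)$ tend to $x^*$. For the same reason it suffices to prove the two-sided bound for $\|z\|\le r_0$, with $r_0$ small and fixed.

For $l\le k$, the number $t_0=x_{\mu,l}$ satisfies
$$p\,t_0(t_0^2+4\mu^2)^{p/2-1}=-\partial_lg(x_\mu).$$
If $p=1$, this gives $|t_0|\le C\mu$. If $p<1$ and $|t_0|\ge\mu$, the left side has modulus at least $c|t_0|^{p-1}$, which is impossible for small $\mu$. Thus $|t_0|<\mu$, and the equation gives $|t_0|\le C\mu^{2-p}$.

Put $G_\mu=g+\sum_{l>k}\psi_\mu(x_l)$. Near $x^*$ we have $G_\mu-G_0=O(\mu^2)$ in $C^2$. Stationarity in $x''$ and the Hessian condition give $\|(x_\mu-x^*)''\|\le C(\mu^2+\|x_\mu'\|)$. This proves the bound on $x_\mu-x^*$.

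Since $\nabla\tilde f(x_\mu,\mu)=0$, the increment in Assumption 1 is the sum of the first-order Taylor remainders of $G_\mu$ and of $\psi_\mu(x_l)$, $l\le k$. Each remainder of $\psi_\mu$ is comparable to $\varphi_\mu(|z_l|)$, for the following reasons.

- For $p=1$, rescale to $\mu=1$. Then $t_0$ lies in a compact set, $\psi_1''>0$, and the remainder has asymptotic slopes $1\pm\psi_1'(t_0)\ge c$.
- For $p<1$ we may suppose $|t_0|\le\mu/8$. If $|z_l|\le\mu/2$, use $\psi_\mu''\asymp\mu^{p-2}$ on $[-\mu,\mu]$. Otherwise $\psi_\mu(t_0+z_l)-\psi_\mu(t_0)\asymp|z_l|^p$ by scaling, and the linear term $O(|z_l|)$ is negligible for small $r_0$.

The remainder of $G_\mu$ lies between $c\|z''\|^2-C\|z'\|^2$ and $C\|z\|^2$. The terms in $z'$ are absorbed, because $\|z'\|^2\le\max\{r_0,\mu\}^{2-p}\varphi_\mu(\|z'\|)$. The case $\mu=0$ follows by passing to the limit. ∎

From now on we translate the coordinates so that $x^*=0$.

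## 3 Global Consensus

### 3.1 The Discrete SCBO Algorithm

Fix $\lambda,\sigma,h>0$, and let $w_{n,l}$ be independent standard normal variables. Combining the two steps of the D-SCBO scheme [17, Algorithm 2] gives the following iteration.

**Algorithm 1.** Set $x_0^i=\xi^i$ for $i=1,\dots,N$. For $n\ge0$ let
$$v_n=\frac{\sum_ix_n^i\,e^{-\beta\tilde f(x_n^i,\mu_n)}}{\sum_ie^{-\beta\tilde f(x_n^i,\mu_n)}},\qquad x_{n+1}^i=v_n+A_{n+1}(x_n^i-v_n),$$
where $A_n$ is diagonal with entries $A_{n,l}=e^{-\lambda h}(1-\sigma\sqrt h\,w_{n,l})$.

For $\beta=\infty$, $v_n$ is the position of the particle with the least value of $\tilde f(\cdot,\mu_n)$, and ties go to the smallest index. We say that this particle *leads* at time $n$. Put
$$a=-\mathbb E\log|A_{1,1}|,\qquad s^2=\operatorname{Var}\log|A_{1,1}|.$$
As $h\to0$ we have $a\sim(\lambda+\sigma^2/2)h$ and $s^2\sim\sigma^2h$.

**Assumption 2.** We have $a>0$. The $\xi^i$ are i.i.d. and independent of the noise. Their density $\rho$ is bounded, has compact support, and is bounded away from zero near $x^*$.

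By Jensen's inequality, the condition $2\lambda>\sigma^2$ of [17] implies $a>0$. The uniform law on any box with $x^*$ in its interior is allowed. Fix $R,\Delta>0$ such that $\rho\ge c$ on $[-2R,2R]^d$ and $\operatorname{supp}\rho\subset[-\Delta/2,\Delta/2]^d$.

**Assumption 3.** Either $\mu_n\equiv0$, or $\mu_n=\mu_0e^{-\alpha nh}$ with $\alpha>0$ fixed, $\mu_0=\mu_0(N)\to0$ and $\log\mu_0=o(L)$.

For instance, one may take $\mu_0=1/\log N$. Define $\nu=\infty$ in the first case, and in the second case
$$\nu=(2-p)\alpha h/a,\qquad\text{so that}\qquad\mu_n^{2-p}=\mu_0^{2-p}e^{-\nu an}.$$
Assumptions 1–3 are in force in the rest of the paper.

### 3.2 Common Consensus State

Let $D_0=I$ and $D_n=A_1\cdots A_n$. The strong law of large numbers gives
$$|D_{n,l}|=e^{-an+o(n)},\qquad\sum_{j\ge n}\|D_j\|=e^{-an+o(n)}\qquad\text{a.s.}\tag{6}$$
Let $u_n$ be the average of the *initial* positions $\xi^i$, taken with the weights that define $v_n$. For $\beta=\infty$ it is the initial position of the leader. Define
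$$y_0=0,\qquad z_n=y_n-u_n,\qquad y_{n+1}=u_n+A_{n+1}^{-1}z_n.\tag{7}$$
Induction on $n$ shows that
$$x_n^i=D_n(\xi^i-y_n),\qquad v_n=-D_nz_n,\qquad v_{n+1}-v_n=D_{n+1}(u_{n+1}-u_n).\tag{8}$$
In this frame the particles stay at their initial positions, and the minimizer moves along $y_n$. By (6) and (8), all particles converge a.s. to a common state $x_\infty$, as in [11], and
$$|x_{\infty,l}-v_{n,l}|\le\Delta\sum_{j>n}|D_{j,l}|.\tag{9}$$

For $M>1$ let $\tau_M=\inf\{n:\|z_n\|\ge M\}$. After this time the swarm is unlikely to recover the minimizer.

**Lemma 3.1.** As $M\to\infty$, uniformly in $N$,
$$\mathbb P\Big\{\tau_M<\infty,\ \|x_\infty\|<\min_l|D_{\tau_M,l}|\Big\}\to0.$$

*Proof.* At $n=\tau_M$, some coordinate satisfies $|v_{n,l}|\ge M|D_{n,l}|$. The noise after $\tau_M$ is independent of the past. By (9), the probability is at most $d\,\mathbb P\{\Delta\sum_{j\ge1}|D_{j,1}|>M-1\}$. ∎

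We also need the position $\hat y_n$ of the smoothed minimizer in this frame, and the selection error $e_n$. Put
$$b_n=D_n^{-1}x_{\mu_n},\qquad\hat y_n=y_n+b_n,\qquad e_n=u_n-\hat y_n=-z_n-b_n.$$
Let $q_0=b_0$ and $q_n=D_n^{-1}(x_{\mu_n}-x_{\mu_{n-1}})$ for $n\ge1$. Then (7) becomes
$$\hat y_0=q_0,\qquad\hat y_{n+1}=\hat y_n+(I-A_{n+1}^{-1})e_n+q_{n+1}.\tag{10}$$
At time $n$, a particle that started from $\xi$ has the excess objective value
$$F_n(\xi)=\tilde f\big(x_{\mu_n}+D_n(\xi-\hat y_n),\mu_n\big)-\tilde f(x_{\mu_n},\mu_n).$$
Below, a set is said to contain a particle if it contains its initial position.

## 4 Convergence Analysis

### 4.1 Tracking the Minimizer

**Lemma 4.1.** The following statements hold w.h.p.

(i) Every box in $[-2R,2R]^d$ of volume at least $L^2/N$ contains a particle.

(ii) $|A_{n,l}|\ge L^{-4}$ for all $n\le T$ and all $l$.

(iii) If $\nu>1$, then $\sum_n(\|b_n\|+\|q_n\|)\le R/2$.

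*Proof.* Each box in (i) contains a dyadic sub-box of $[-2R,2R]^d$ of volume between $2^{-2d-1}L^2/N$ and $2^{-2d}L^2/N$. There are $O(NL^d)$ such sub-boxes, and each is empty with probability at most $e^{-cL^2}$. Part (ii) follows from Lemma 2.1(i). The sum in (iii) is at most $C\mu_0^{2-p}\sum_ne^{-\nu an}\|D_n^{-1}\|$, and the last series converges a.s. by (6). ∎

Assume $\nu>1$ until the end of Section 4.2, and let $\mathcal E$ be the event of Lemma 4.1. On $\mathcal E$, equation (10) shows that for $n\le T$ and each $l$,
$$|e_{j,l}|\le L^{-8}\ \text{ for all }j<n\quad\Longrightarrow\quad|\hat y_{n,l}|\le R.\tag{11}$$

**Definition 4.1.** Let $c_0>0$. A time $n$ is *$c_0$-resolved* if there is a positive $r\in[\beta^{-1/2},N^{-c_0}]$ such that $D_n^{-1}B_{\mu_n}(r)$ has volume at least $1/N$ and lies in $[-N^{-c_0},N^{-c_0}]^d$.

**Lemma 4.2.** On $\mathcal E$, suppose that $n_-\le T$ and that the times $0,\dots,n_-$ are $c_0$-resolved. Then $\|e_n\|\le L^{-8}$ for $n\le n_-$, and
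$$\max_i\|x_{n_-}^i\|+\|x_\infty\|\le C\sum_{j\ge n_-}\|D_j\|.$$

*Proof.* We argue by induction on $n$. By (11), $\|\hat y_n\|\le R$. By (5) and Lemma 4.1(i), the box $\hat y_n+D_n^{-1}B_{\mu_n}(L^2r)$ contains a particle. This particle has $F_n\le KL^4r^2$.

The particles with $F_n>KL^4r^2+2L/\beta$ therefore have total weight at most $1/N$. All others have $F_n\le3KL^4r^2$, so Assumption 1 places them in $\hat y_n+D_n^{-1}B_{\mu_n}(2KL^2r)$. Hence
$$\|e_n\|\le(2KL^2)^{2/p}N^{-c_0}+(\Delta+R)/N\le L^{-8}.$$
It follows that $\|z_{n_-}\|\le R+1$, and (8) and (9) finish the proof. ∎

### 4.2 Losing the Minimizer

In this subsection $\beta=\infty$. The leaders are selected adaptively from one fixed sample, and Assumption 1 does not say how particles with comparable values are ranked. The next three lemmas hold for any such ranking. Let $S_n=\{\xi:F_n(\xi)<F_n(u_n)\}$. This set contains no particle.

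**Lemma 4.3.** Condition on the whole noise, and let $1\le m<N$.

(i) Let $\Gamma$ be a set of volume at most $V/N$ that is determined by $u_0,\dots,u_{n-1}$. The probability that $\Gamma$ contains $m$ particles, none of which has led before time $n$, is at most $(\|\rho\|_\infty V)^m$.

(ii) Let $\mathcal Q$ be a fixed family of disjoint sets, each of $\rho$-mass at least $V/N$. The probability that $S_n$ includes a member of $\mathcal Q$ is at most $(n+1)\,m!\,V^{-m}$.

*Proof.* Keep the sequence $(\mu_n)$ fixed. Deleting particles that have not led before time $n$ changes none of $u_0,\dots,u_{n-1}$, $y_n$ and $F_n$.

(i) For an index set $I$ of size $m$, let $\Gamma^I$ be the set produced by the system without $I$. It is independent of $(\xi^i)_{i\in I}$. The event implies that, for some $I$, all these points lie in $\Gamma^I$. Now sum over the at most $N^m$ choices of $I$.

(ii) Take $N+m$ particles. For $|I|=m$, let $S_n^I$ belong to the system without $I$; it has the law of $S_n$. Consider the event that $Q\subset S_n^I$ and that all particles of $I$ lie in $Q$. Its probability is at least $\mathbb P\{Q\subset S_n\}(V/N)^m$.

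On this event, $I$ is exactly the set of particles in $Q$. Moreover, one of them leads in the full system at some time $j\le n$. Indeed, if none leads earlier, then at time $n$ they are strictly better than all the others. Hence at most $n+1$ of these events, indexed by $(Q,I)$, occur together. Therefore
$$\binom{N+m}m\Big(\frac VN\Big)^m\sum_Q\mathbb P\{Q\subset S_n\}\le n+1.\qquad∎$$

The second lemma shows that the leader is not unusually close to a prescribed point.

**Lemma 4.4.** Fix $n$ and $\bar x\in\mathbb R^d$. Let $Q$ be a box centered at $0$, determined by the noise, with volume at most $V/N$, where $V\le1$. Then
$$\mathbb P\{v_n\in\bar x+D_nQ\}\le C(n+1)^2V^c.$$

*Proof.* Put $\kappa=V^{1/(4d)}$. We may assume $\kappa\le1/2$. By Lemma 2.1(iii) and Markov's inequality, outside an event of probability $dn\kappa^\theta$ we have $|D_{n,l}|\le|D_{j,l}|/\kappa$ for all $j\le n$ and all $l$.

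Let $i$ be the leader at time $n$, and let $j$ be the start of its current uninterrupted lead. A leader does not move. So the event in the lemma gives
$$x_j^i=v_n\in\bar x+\kappa^{-1}D_jQ.\tag{12}$$
Suppose first that $i$ has not led before $j$. Then (12) says that $\xi^i\in y_j+D_j^{-1}\bar x+\kappa^{-1}Q$. By Lemma 4.3(i), this case has probability at most $C(n+1)\kappa^{-d}V$.

Suppose now that $i$ has led before $j$. We have
$$x_{j,l}^i-\bar x_l=(v_{j-1,l}-\bar x_l)+A_{j,l}D_{j-1,l}(\xi_l^i-u_{j-1,l}).$$
Apply Lemma 2.1(ii), conditionally on the past, for every $j\le n$, every $l$, and each of the at most $n$ earlier leaders. Outside an event of probability $Cn^2\kappa$, we obtain
$$|x_{j,l}^i-\bar x_l|\ge\kappa|D_{j,l}|\,|\xi_l^i-u_{j-1,l}|.$$
By (12), $\xi^i-u_{j-1}\in\kappa^{-2}Q$. Thus two distinct leaders differ by an element of $\kappa^{-2}Q$. Let $j'$ be the first time at which either of them leads. The other one lies in $u_{j'}+\kappa^{-2}Q$ and has not led before $j'+1$. By Lemma 4.3(i), this has probability at most $Cn\kappa^{-2d}V$. Adding the four bounds proves the lemma. ∎

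The third lemma shows that boundedly many leaders cannot hold a coordinate in place.

**Lemma 4.5.** Fix $m$, and let $\ell$ be large. Let $(\mathcal G_j)$ be a filtration. Let $A_j$ be adapted copies of $A_{1,1}$, each independent of $\mathcal G_{j-1}$. Let $y_j,u_j$ be real and adapted, with
$$z_j=y_j-u_j,\qquad y_{j+1}=u_j+z_j/A_{j+1},\qquad|z_0|\ge e^{-a\ell/(4m)}.$$
Let $P$ be a $\mathcal G_0$-measurable set of at most $m$ real numbers. Then, with conditional probability at least $\ell^{-4m}$ given $\mathcal G_0$, there is $j\le\ell$ with $u_j\notin P$ or $|z_j|\ge1$.

*Proof.* Call such a time terminal. Put $\kappa=\ell^{-2}$, $\vartheta=\kappa/(16\ell)$, $\ell'=\lfloor\ell/m\rfloor$ and
$$\mathcal C_j=\{w\in P:|w-u_j|\le4|z_j|/\kappa\}.$$
Suppose that $0$ is not terminal, so that $u_0\in\mathcal C_0$. We claim that, with probability at least $c\vartheta$, some $j\le\ell'$ is terminal or satisfies both $|z_j|\ge|z_0|$ and $\mathcal C_j\supsetneq\mathcal C_0$. Restarting at the first such time, we reach a terminal time in at most $m$ rounds. Since $(c\vartheta)^m\ge\ell^{-4m}$, the claim implies the lemma.

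Condition on $|A_1|\le\vartheta$, and write $\Pi_j=A_1\cdots A_j$. By (6) and Lemma 2.1(ii), the following hold with conditional probability at least $1/2$:
$$\sum_{j=1}^{\ell'}|\Pi_j|\le\vartheta\ell,\qquad|\Pi_{\ell'}|\le|z_0|/2,\qquad|y_j-w|\ge\kappa|w-u_{j-1}|\quad(1\le j\le\ell',\ w\in P).$$
We have $\Pi_jz_j-\Pi_{j-1}z_{j-1}=\Pi_j(u_{j-1}-u_j)$. As long as $u_1,\dots,u_j\in\mathcal C_0$, it follows that
$$|\Pi_jz_j-z_0|\le\vartheta\ell\cdot8|z_0|/\kappa=|z_0|/2.$$
If this lasts through time $\ell'$, then $|z_{\ell'}|\ge1$.

Otherwise, let $j$ be the first time with $u_j\notin\mathcal C_0$. We may assume $u_j\in P$. Then $|u_j-u_{j-1}|\le|z_j|/\kappa$, and hence
$$\frac{8|z_0|}\kappa\le\frac{|\Pi_{j-1}z_{j-1}|}{|\Pi_j|}=|y_j-u_{j-1}|\le\frac{2|z_j|}\kappa.$$
So $|z_j|\ge4|z_0|$. Every $w\in\mathcal C_0$ satisfies $|w-u_j|\le8|z_0|/\kappa+|z_j|/\kappa\le3|z_j|/\kappa$. Thus $\mathcal C_j$ contains $\mathcal C_0\cup\{u_j\}$, which proves the claim. ∎

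We now identify when the minimizer is lost. If $0<k<d$, the only *admissible* index set is $J=\{1,\dots,k\}$. If $k\in\{0,d\}$, every $J$ with $d-1$ elements is admissible. For an admissible $J$ put
$$\eta_n=\Big(\frac1N\prod_{l\in J}|D_{n,l}|\Big)^{1/|J|},\qquad
\zeta_n=\begin{cases}\omega_{\mu_n}\big(\max_{l\notin J}|D_{n,l}|\big),&0<k<d,\\ \max_{l\notin J}|D_{n,l}|,&k\in\{0,d\}.\end{cases}$$
Here $\eta_n$ is the spacing of the swarm projected on the coordinates in $J$. A displacement of size $\zeta_n$ in these coordinates costs about as much as crossing the whole swarm in the others.

**Proposition 4.1.** Fix $c_0>0$ and $M>1$. W.h.p., we have $\tau_M\le n_+$ for every admissible $J$ and all integers $0\le n_-<n_+\le T$ that satisfy the following conditions:

(a) the times $0,\dots,n_-$ are $c_0$-resolved;

(b) $\eta_n+\zeta_n\le N^{-c_0}\min\{1,\min_{l\in J}|D_{n,l}|\}$ for $n_-<n\le n_+$;

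(c) $n_+-n_->c_0L$, and $\zeta_n\le\eta_n$ on $\mathcal I=[n_+-c_0L,n_+]$.

*Proof.* Work on $\mathcal E$, and suppose that (a)–(c) hold and $\tau_M>n_+$. Each exceptional event below is estimated for fixed $J$ and fixed times, and then summed over all their values. The conclusion therefore holds simultaneously for all $(J,n_-,n_+)$. For $l\in J$ put $\hat\eta_{n,l}=\eta_n/|D_{n,l}|$, so that $\prod_{l\in J}\hat\eta_{n,l}=1/N$.

*Step 1: a comparison.* Let $n<\tau_M$ and $\xi\in[-2R,2R]^d$, and put $H=\|(D_n(\xi-\hat y_n))_J\|+\zeta_n$. We claim that, if $H$ is below a small constant,
$$F_n(u_n)\le F_n(\xi)\quad\Longrightarrow\quad\|(D_ne_n)_J\|\le C_1H.\tag{13}$$
Choose $r\le H^{p/2}$ such that $B_{\mu_n}(r)$ has half-side $H$ in the coordinates of $J$. We have $\|\xi-\hat y_n\|\le C_0:=M+\Delta+R$. The definition of $\zeta_n$ and (5) then give $D_n(\xi-\hat y_n)\in B_{\mu_n}(C_0r)$. By Assumption 1, $D_ne_n\in B_{\mu_n}(KC_0r)$, and (5) yields (13).

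*Step 2: the coordinates in $J$ are still tracked.* We show by induction that $|e_{n,l}|\le L^{-8}$ for $l\in J$ and $n\le n_+$. For $n\le n_-$ this is Lemma 4.2. For larger $n$, (11) gives $\|\hat y_{n,J}\|\le R$. By (b) and Lemma 4.1(i), some particle in $[-2R,2R]^d$ is within $L^3\hat\eta_{n,l}$ of $\hat y_n$ in every coordinate $l\in J$. Then (13) and (b) give $|e_{n,l}|\le C_1L^3N^{-c_0}\le L^{-8}$.

*Step 3: two finer bounds on $\mathcal I$.* Let $V=(\log L)^2$. Tile $\mathbb R^J$ by boxes with sides $V\hat\eta_{n,l}$. Keep the tiles that lie in $[-2R,2R]^J$, and multiply each by $[-R,R]^{J^c}$. The resulting boxes have $\rho$-mass at least $cV/N$.

Apply Lemma 4.3(ii) with $m=\lfloor cV/e\rfloor$. Outside an event of probability $CT^2e^{-m}=o(1)$, no such box lies in $S_n$ for any $n\le T$. In particular, the box above $\hat y_{n,J}$ has a point $\xi$ with $F_n(\xi)\ge F_n(u_n)$. By (13) and (c),
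$$|e_{n,l}|\le2C_1V\hat\eta_{n,l}\qquad(l\in J,\ n\in\mathcal I).\tag{14}$$

Let $l_0$ be the smallest index outside $J$. Apply Lemma 4.4 with $\bar x_J=(x_{\mu_n})_J$ and $\bar x_{J^c}=0$. Take for $Q$ the box with half-sides $2C_1V\hat\eta_{n,l}$ for $l\in J$, $L^{-C_2}$ for $l_0$, and $M$ for the remaining coordinates. If $C_2$ is large, the probabilities sum to $o(1)$ over $n\le T$. Hence w.h.p.
$$|z_{n,l_0}|\ge L^{-C_2}\qquad(n\in\mathcal I).\tag{15}$$

*Step 4: few useful particles are within reach.* Put $\ell=\lceil(\log L)^{3/2}\rceil$ and $\delta=L^{-1/4}$. Divide time into blocks $[n,n+\ell+1]$, where $n$ is a multiple of $\ell+1$. Call a block *calm* if
$$\big|\log|D_{j,l}/D_{n,l}|+a(j-n)\big|\le(\log L)^{0.9}\qquad(n\le j\le n+\ell,\ l\in J).$$
By Kolmogorov's inequality, blocks are calm with probability $1-o(1)$, and they are so independently.

For these $j$ and $l$, a calm block has $\hat\eta_{j,l}=L^{o(1)}\hat\eta_{n,l}$, and $|A_{j,l}|^{-1}\le L^{o(1)}$ if $j>n$. By (10) and (14), every calm block inside $\mathcal I$ satisfies
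$$(u_j-u_n)_J\in\Gamma_n\qquad(n\le j\le n+\ell),\tag{16}$$
where
$$\Gamma_n=\bigcup_{j=n}^{n+\ell}\Big(\sum_{i=n+1}^jq_{i,J}+L^{1/(10d)}\prod_{l\in J}[-\hat\eta_{n,l},\hat\eta_{n,l}]\Big).$$
The set $\Gamma_n$ depends only on the noise in the coordinates of $J$. Define
$$P_n=\{\xi^i_{l_0}:\ (\xi^i-u_n)_J\in\Gamma_n,\ |\xi^i_{l_0}-u_{n,l_0}|\le\delta\}.$$
The particles in this definition include the leader at time $n$. Their pairwise differences lie in a set that is determined by the noise and has volume at most
$$C\ell^2L^{1/10}\delta/N\le L^{-1/8}/N.$$
Suppose that there are more than $56$ of them, and let $j\le n$ be the first time at which one of them leads. Then $56$ others lie in the translate of this set by $u_j$ and have not led before $j+1$. By Lemma 4.3(i), this happens for some $j\le n\le T$ with probability at most $CT^2L^{-7}=o(1)$. So w.h.p. $|P_n|\le56$ for all blocks.

*Step 5: repeated chances of escape.* Fix $J$. Let $\mathcal G_n$ be generated by the initial data, all the noise in the coordinates of $J$, and the remaining noise up to time $n$.

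Call the block starting at $n$ *ready* if it is calm, $|P_n|\le56$ and $|z_{n,l_0}|\ge L^{-C_2}$. This event belongs to $\mathcal G_n$. Call the block *fatal* if (16) fails or $\tau_M\le n+\ell+1$. This event belongs to $\mathcal G_{n+\ell+1}$. We claim, without using the suppositions at the start of the proof, that
$$\mathbb P\{\text{fatal}\mid\mathcal G_n\}\ge L^{-0.6}\quad\text{on the event that the block is ready}.\tag{17}$$

Apply Lemma 4.5 to the coordinate $l_0$, with $P=P_n$ and $m=56$. This is allowed because $\ell/\log L\to\infty$. With conditional probability at least $\ell^{-224}-C\ell\delta^{1/2}\ge\ell^{-225}$, its conclusion holds and $|A_{j,l_0}|\ge\delta^{1/2}$ for $n<j\le n+\ell$.

If (16) holds as well, then some $j\in[n,n+\ell]$ has $|z_{j,l_0}|\ge1$ or $|u_{j,l_0}-u_{n,l_0}|>\delta$. By (7),
$$u_{i+1}-u_i=A_{i+1}^{-1}z_i-z_{i+1}.\tag{18}$$
In both cases, therefore, some $j\in[n,n+\ell]$ has $|z_{j,l_0}|\ge\delta^{3/2}/(2\ell)\ge\delta^2$.

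At the first $j\ge n$ with $|z_{j,l_0}|\ge\delta^2$, the event $|A_{j+1,l_0}|\le\delta^2/(M+\Delta)$ has conditional probability at least $c\delta^2$. By (18), it forces $|z_{j+1,l_0}|\ge M$. The block is thus fatal with conditional probability at least $c\delta^2\ell^{-225}$, which proves (17).

Finally, group the blocks into consecutive runs of $n_B=\lceil L^{0.8}\rceil$ blocks. By Hoeffding's inequality, a given run has fewer than $n_B/2$ calm blocks with probability at most $e^{-n_B/8}$. By (17) and successive conditioning, it has at least $n_B/2$ ready blocks, none of them fatal, with probability at most $(1-L^{-0.6})^{n_B/2}$. Both bounds are $o(1/T)$, so w.h.p. neither event occurs for any run before time $T$.

However, $\mathcal I$ contains a full run. If $\tau_M>n_+$, Steps 3 and 4 show that every calm block of that run is ready and not fatal. This is a contradiction. ∎

### 4.3 Error Estimation

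We first treat minimizers that have both smooth and nonsmooth directions.

**Theorem 4.1.** Let $0<k<d$ and $1<\nu\le\infty$, and put
$$\gamma=\frac1k\max\Big\{\frac2\nu,\ \frac p{2-p}\Big\}.$$
For every $\varepsilon>0$ the following statements hold.

(i) If $N^{2\gamma}\le\beta\le\infty$, then $\|x_\infty-x^*\|\le N^{-\gamma+\varepsilon}$ w.h.p. All particles reach this accuracy within $O(\log N)$ iterations.

(ii) If $\beta=\infty$, then $\|x_\infty-x^*\|\ge N^{-\gamma-\varepsilon}$ w.h.p.

*Proof.* We may assume $\varepsilon<\gamma$. Write $E_n=e^{-an}$ and $\chi=1/(k\gamma)=\min\{\nu/2,(2-p)/p\}$. By (6) and Assumption 3, uniformly for $n=O(L)$,
$$|D_{n,l}|=E_nN^{o(1)},\qquad\omega_{\mu_n}(E_n)=E_n^{1+\chi}N^{o(1)}.$$

(i) Let $n_-=\lfloor(\gamma-\varepsilon)L/a\rfloor$. For $n\le n_-$ take $r=N^{-2c_0}E_n$. By (5), the half-sides of $D_n^{-1}B_{\mu_n}(r)$ are at most $N^{-2c_0+o(1)}$. Its volume is at least
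$$N^{-4c_0d/p-o(1)}E_n^{k\chi}\ge N^{-1+\varepsilon/\gamma-4c_0d/p-o(1)}.$$
Also $r\ge N^{-\gamma+\varepsilon-2c_0}$. For small $c_0$, all times $n\le n_-$ are therefore $c_0$-resolved. Lemma 4.2 and (6) bound the error by $N^{-\gamma+\varepsilon+o(1)}$. Since $\varepsilon$ is arbitrary, (i) follows.

(ii) Let $n_+=\lfloor(\gamma+2\varepsilon)L/a\rfloor$. We have
$$\eta_n=E_nN^{-1/k+o(1)},\qquad\zeta_n=E_n^{1+\chi}N^{o(1)}.$$
For $n>n_-$ we have $E_n^\chi\le N^{-(\gamma-\varepsilon)\chi}$. For $n\ge(\gamma+\varepsilon)L/a$ we have $E_n^\chi\le N^{-1/k-\varepsilon\chi}$. So conditions (b) and (c) of Proposition 4.1 hold for small $c_0$.

Hence $\tau_M\le n_+$ w.h.p., for every $M$. On this event, $\min_l|D_{\tau_M,l}|\ge N^{-\gamma-2\varepsilon-o(1)}$. Apply Lemma 3.1 and let $M\to\infty$. Since $\varepsilon$ is arbitrary, (ii) follows. ∎

The exponent increases to $2/k$ as $\nu\downarrow1$. The next theorem shows that it drops to zero below this threshold.

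**Theorem 4.2.** In Example 2.1, suppose that $\partial_lg(x^*)\ne0$ for some $l\le k$. If $0<\nu<1$ and $\beta=\infty$, then $\|x_\infty-x^*\|=N^{o(1)}$ in probability.

*Proof.* The upper bound follows from (9) with $n=0$. For the lower bound, fix $M$ and $\varepsilon>0$, and put
$$G=(\partial_1g(x^*),\dots,\partial_kg(x^*),0,\dots,0),\qquad\Lambda_n=\sum_l|G_lD_{n,l}|.$$
Call a time $n$ *linear* if $G\cdot v_n\le\min_iG\cdot x_n^i+R\Lambda_n/100$.

We have $\nabla\tilde f(x^*,\mu)=G+O(\mu^2)$, and the Hessian is $O(\mu^{p-2})$ near $x^*$. For $n<\tau_M$, all particles satisfy $\|x_n^i\|\le(M+\Delta)\|D_n\|$. Therefore
$$\tilde f(x_n^i,\mu_n)-\tilde f(0,\mu_n)=G\cdot x_n^i+O\big(\mu_n^2\|D_n\|+\mu_n^{p-2}\|D_n\|^2\big).$$
Since $0<\nu<1$, (6) shows that the remainder is $o(\Lambda_n)$ uniformly for $n\in[\varepsilon L,2\varepsilon L]$. So w.h.p. all times $n<\tau_M$ in this interval are linear.

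Condition on initial data that satisfy Lemma 4.1(i), and consider a time $n$. If $\|z_n\|\ge R/4$, then (18) gives $\|z_{n+1}\|\ge M$ with conditional probability at least $c$.

Suppose instead that $\|z_n\|<R/4$, so that $|G\cdot v_n|\le R\Lambda_n/4$. Each corner cube of side $R$ in $[-2R,2R]^d$ contains a particle. Using two opposite corners, we find a particle with $|G\cdot(x_n^i-v_n)|\ge R\Lambda_n$. With conditional probability at least $c$, the matrix $A_{n+1}$ is so close to the appropriate one of $\pm I$ that
$$G\cdot x_{n+1}^i\le-R\Lambda_n/2\qquad\text{and}\qquad\Lambda_{n+1}\le1.1\Lambda_n.$$
If the time $n+1$ is linear, this forces $\|z_{n+1}\|\ge R/4$.

Thus, with conditional probability at least $c$, either $\tau_M\le n+2$ or the time $n+1$ is not linear. Applying this to successive pairs of steps gives $\tau_M\le2\varepsilon L$ w.h.p. By Lemma 3.1 and (6), $\|x_\infty\|\ge N^{-3a\varepsilon}$ w.h.p. ∎

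Theorems 4.1 and 4.2 prove (3). Solving for $N$ gives the cost of a prescribed accuracy.

**Corollary 4.1.** In Example 2.1 let $0<k<d$ and $\beta=\infty$. Take $N=\lceil\epsilon^{-\kappa}\rceil$ with $\kappa>0$, and let $\epsilon\downarrow0$. Then $\mathbb P\{\|x_\infty-x^*\|\le\epsilon\}$ tends to $1$ if $\kappa>\kappa_*$ and to $0$ if $\kappa<\kappa_*$, where
$$\kappa_*=\frac{k(2-p)}p\ \text{ without smoothing},\qquad\kappa_*=\frac{k\nu}2\ \text{ if }1<\nu\le\frac{2(2-p)}p.$$

We now turn to $k\in\{0,d\}$. In this case the boxes $B_\mu(r)$ are cubes, and only the noise creates an imbalance between the coordinates. For independent standard Brownian motions $W_1,\dots,W_d$ put
$$Y_l(t)=\frac1d\Big(1+\sum_{j=1}^d\big(W_l(t)-W_j(t)\big)\Big),\qquad\Theta_d=\inf\{t:\min_lY_l(t)=0\}.$$
The process $Y$ is a Brownian motion started at the center of the standard simplex, and $\Theta_d$ is its exit time.

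**Theorem 4.3.** Let $k\in\{0,d\}$ and $1<\nu\le\infty$. Put $Z_N=-L^{-2}\log\|x_\infty-x^*\|$.

(i) If $L^{-2}\log\beta\to\infty$, then $\liminf_{N\to\infty}\mathbb P\{Z_N>t\}\ge\mathbb P\{a\Theta_d/s^2>t\}$ for every $t$.

(ii) If $\beta=\infty$, then $Z_N$ converges in distribution to $a\Theta_d/s^2$.

*Proof.* Define
$$X_{n,l}=\frac1d\Big(1+\frac1L\sum_j\log\Big|\frac{D_{n,l}}{D_{n,j}}\Big|\Big),\qquad H_n=\Big(\frac{|\det D_n|}N\Big)^{1/d}.$$
For $J=\{1,\dots,d\}\setminus\{l\}$ and any $j$, direct calculation gives
$$\frac{H_n}{|D_{n,j}|}=N^{-X_{n,j}},\qquad\frac{\eta_n}{|D_{n,j}|}=N^{-X_{n,j}-X_{n,l}/(d-1)},\qquad\frac{\zeta_n}{|D_{n,j}|}=N^{X_{n,l}-X_{n,j}}.\tag{19}$$
In particular, $\zeta_n\le\eta_n$ if and only if $X_{n,l}\le0$.

By Proposition 2.1(i), we may couple the systems so that $X_{\lfloor tL^2/s^2\rfloor}\to Y(t)$ locally uniformly. The coupling preserves the law of each system. Hence (6) still holds in probability, uniformly for $n\ge L$, and $\sup_n\|D_n\|$ is bounded in probability.

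By Proposition 2.1(ii), a.s. exactly one coordinate $Y_l$ vanishes at $\Theta_d$; for $d=2$ this follows from $Y_1+Y_2=1$. That coordinate takes negative values immediately afterwards. Fix $\varepsilon>0$. For small $c_1>0$, with probability at least $1-\varepsilon$ there are times $0<t_-<\Theta_d<t_+$, both within $\varepsilon$ of $\Theta_d$, such that
$$\min_jY_j>3c_1\ \text{ on }[0,t_-],\qquad\min_{j\ne l}Y_j-|Y_l|>3c_1\ \text{ on }[t_-,t_+],\qquad Y_l(t_+)<0.$$
Work on this event, and put $n_\pm=\lfloor t_\pm L^2/s^2\rfloor$.

For $n\le n_-$, choose $r$ such that $B_{\mu_n}(r)$ is the cube of half-side $H_n$. Then $D_n^{-1}B_{\mu_n}(r)$ has volume $2^d/N$. By (19), its half-sides are at most $N^{-3c_1}$, and w.h.p. $H_n\le N^{-2c_1}$. Moreover, $H_n\le r\le H_n^{p/2}$ and $\log(1/H_n)=O(L^2)$ in probability, so $r\ge\beta^{-1/2}$ w.h.p. These times are therefore $pc_1$-resolved. Lemma 4.2 and (6) give
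$$Z_N\ge a(\Theta_d-\varepsilon)/s^2-o(1)$$
in probability. This proves (i).

If $\beta=\infty$, then (19) also gives conditions (b) and (c) of Proposition 4.1, with $c_0=pc_1$. Hence $\tau_M\le n_+$ outside an event of vanishing probability. Lemma 3.1 with $M\to\infty$, together with (6), gives
$$Z_N\le a(\Theta_d+\varepsilon)/s^2+o(1)$$
in probability. Letting $\varepsilon\downarrow0$ proves (ii). ∎

**Remark 4.1.** Suppose that every level set of every $\tilde f(\cdot,\mu)$ is Lebesgue null. This holds in Example 2.1 when $g$ is real analytic. Given the noise and a sequence of leaders, the configuration at time $n$ is an invertible linear image of the initial one. Ties therefore have probability zero.

By continuity and the uniform tail bound (9), for fixed $N$ the state $x_\infty$ converges a.s. to its zero-temperature value as $\beta\to\infty$. So Theorems 4.1(ii), 4.2 and 4.3(ii) also hold whenever $\beta\ge\beta_0(N)$, for a finite but non-explicit $\beta_0(N)$.

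**Remark 4.2.** The exponential schedules in [17] obey an upper restriction, which for Example 2.1 reads $(2-p)\alpha<2\lambda-\sigma^2$. Theorems 4.1 and 4.2 show that the decisive restriction for large swarms is a lower one: $(2-p)\alpha>a/h\approx\lambda+\sigma^2/2$.

The limit in Theorem 4.3 depends neither on $f$ and $\rho$ nor on whether smoothing is used. The Rastrigin-type test functions of [17] have $k=d$, so this is consistent with the similar performance of CBO and SCBO reported there. The gain from smoothing appears when $0<k<d$.

## 5 Conclusions

We have determined, on the logarithmic scale, the final error of the discrete SCBO algorithm at low temperature. At a nondegenerate sparse minimizer, the error is a power of the swarm size. Its exponent depends on the number of nonsmooth coordinates and not on the ambient dimension. Smoothing multiplies this exponent by any factor below $2(2-p)/p$, provided that its bias decays faster than the swarm contracts. When all coordinates grow at the same order, the error decays faster than every power of $N$ and obeys a universal Brownian limit law.

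These results are asymptotic in $N$ for fixed $d$, and the nonsmooth directions are coordinate directions. The lower bounds do not cover moderate $\beta$ or the continuous-time model, where averaging among several particles has to be controlled.

## References

1. Bonandin, S., Riedl, K., Veneruso, S.: Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654 (2025)
2. Byeon, J., Ha, S.Y., Won, J.H.: Discrete consensus-based optimization. arXiv:2403.03430 (2024)
3. Carrillo, J.A., Choi, Y.P., Totzeck, C., Tse, O.: An analytical framework for consensus-based global optimization method. Math. Models Methods Appl. Sci. **28**, 1037–1066 (2018)
4. Carrillo, J.A., Jin, S., Li, L., Zhu, Y.: A consensus-based global optimization method for high dimensional machine learning problems. ESAIM Control Optim. Calc. Var. **27**, S5 (2021)
5. Chen, X.: Smoothing methods for nonsmooth, nonconvex minimization. Math. Program. **134**, 71–99 (2012)
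6. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. **4**, 387–421 (1989)
7. Fornasier, M., Klock, T., Riedl, K.: Consensus-based optimization methods converge globally. SIAM J. Optim. **34**, 2973–3004 (2024)
8. Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. **25**, 569–590 (2001)
9. Gerber, N., Hoffmann, F., Kim, D., Vaes, U.: Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669 (2025)
10. Ha, S.Y., Jin, S., Kim, D.: Convergence of a first-order consensus-based global optimization algorithm. Math. Models Methods Appl. Sci. **30**, 2417–2444 (2020)
11. Ha, S.Y., Jin, S., Kim, D.: Convergence and error estimates for time-discrete consensus-based optimization algorithms. Numer. Math. **147**, 255–282 (2021)
12. Herty, M., Huang, H., Kouhkouh, H.: Convergence of time-discrete finite-particle consensus-based optimization in Hilbert spaces. arXiv:2608.23066 (2026)
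13. Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer, New York (2002)
14. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
15. Pinnau, R., Totzeck, C., Tse, O., Martin, S.: A consensus-based model for global optimization and its mean-field limit. Math. Models Methods Appl. Sci. **27**, 183–204 (2017)
16. Raß, A., Schmitt, M., Wanka, R.: Explanation of stagnation at points that are not local optima in particle swarm optimization by potential analysis. arXiv:1504.08241 (2015)
17. Wei, J., Bian, W.: A smoothing consensus-based optimization algorithm for nonsmooth nonconvex optimization. arXiv:2501.06804 (2025)
18. Wei, J., Bian, W.: Smoothing iterative consensus-based optimization algorithm for nonsmooth nonconvex optimization problems with global optimality. arXiv:2501.07401 (2025)
19. Zhang, H., Ma, Y., Kitichotkul, R., Rapp, J., Boufounos, P.: ProxiCBO: A provably convergent consensus-based method for composite optimization. arXiv:2604.09789 (2026)
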